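# Thresholding Is Minimax Optimal for Predicting Accuracy from Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Average Thresholded Confidence (ATC) predicts a classifier's accuracy under distribution shift by counting the unlabeled examples whose confidence exceeds a threshold. We prove that this heuristic is optimal among all estimators of comparable complexity, for every source distribution. Consider all shifts whose importance weights lie in an interval of length $\delta\le1$. We give a polynomial-time procedure that converts *any* accuracy estimator into a score for which ATC has the same worst-case error, up to an arbitrarily small term. Moreover, an estimator that beats ATC with the model's *own* confidence can be used to lower the model's cross-entropy. Thus ATC is minimax optimal for models that cannot be cheaply improved. Thresholding remains exactly optimal for bounded density ratios of any size, and ATC is optimal within a sharp factor of two on every $f$-divergence ball. Finally, in a toy model with unknown noise and smooth shifts, we show that ATC has half the bias of Average Confidence (AC), and that $2\,\mathrm{ATC}-\mathrm{AC}$ attains the optimal rate.

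## 1 Introduction

A deployed classifier rarely sees the distribution on which it was validated, and labels from the new distribution are seldom available. Garg et al. (2022) proposed a simple way to predict its accuracy anyway. Their method, ATC, picks a confidence threshold that reproduces the accuracy on source data and reports the fraction of target points above it. They found it two to four times more accurate than earlier methods. They also proved that no method works for all shifts, and that identifying accuracy is in general as hard as identifying the optimal predictor.

These findings leave two questions open: (i) why should one *threshold* the confidence, and why at that particular value; and (ii) how much could a more sophisticated method gain? An estimator is free to cluster the target sample, solve a transport problem on it, or train new networks with it. ATC extracts one bit from each example.

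Identifiability cannot settle these questions. If labels are a function of the input, every reweighting of the source is a covariate shift. Accuracy is then identified, and with unlimited resources one beats ATC by learning the labels. The appropriate comparison is with estimators of bounded complexity.

In this work, we make that comparison through three reductions.

1. **From estimators to averages.** On any convex family of targets with bounded $\chi^2$-divergence from a reference measure, every estimator is matched by the average of a pointwise function of polynomially related complexity (Theorem 1).
2. **From averages to thresholds.** For weights of oscillation at most one, the best such function is an indicator, and the best threshold is exactly the one ATC chooses (Proposition 1). The score can be learned from source data and black-box calls to the estimator (Theorem 2).
3. **From learned scores to confidence.** If that score is better than the model's own confidence, it yields a model with lower cross-entropy (Theorems 3 and 4). Consequently, for every source distribution, minimizing a size-penalized cross-entropy makes ATC optimal against all estimators of a prescribed size (Corollary 2).

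In the worst case, calibrated AC can have up to twice the error of ATC. We also study a toy model in which the factor of two appears, to leading order, for each individual smooth shift. Cancelling the leading term gives a new estimator with an optimal rate (Theorem 5).

## 2 Prior Work

**Predicting accuracy without labels.** Alternatives to ATC use differences of confidences (DOC; Guillory et al., 2021), agreement between models (Baek et al., 2022), or optimal transport (Lu et al., 2023). Existing guarantees assume, for example, conditionally independent views (Steinhardt & Liang, 2016), well-behaved ensembles (Chen et al., 2021), or a disagreement condition (Rosenfeld & Garg, 2023). For ATC itself, Garg et al. (2022) prove consistency in a two-feature model, and Maaz et al. (2023) compare score functions. Recent work still describes it as a heuristic (Li et al., 2026). We know of no earlier optimality theorem for it.

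**Linear estimation and hardcore lemmas.** Affine estimators are nearly minimax for linear functionals in many convex models (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009). Theorem 1 is a version that preserves the complexity of a given competitor. It combines the hybrid argument (Goldwasser & Micali, 1984) with Nisan's minimax proof of the hardcore lemma (see Impagliazzo, 1995). Our algorithm follows the boosting proofs of that lemma (Holenstein, 2005; Barak et al., 2009). Klivans et al. (2026) give a related reduction from rejecting a whole test sample to abstaining on single points. Extremal *weights* of threshold form are familiar in sensitivity analysis (Aronow & Lee, 2013), whereas our thresholds describe the optimal *estimator*.

**Multicalibration.** Multicalibrated and multiaccurate predictors (Hébert-Johnson et al., 2018) have guarantees under shift relative to a specified function class (Kim et al., 2022; Stavropoulos, 2026). Our shifts can be arbitrarily complex. The closest antecedent of our third reduction is due to Gollakota et al. (2025), who show that a pointwise, in-distribution loss predictor that beats a model's self-assessment exposes a multicalibration violation. We treat arbitrary functions of an entire shifted sample and identify the minimax rule. Corollary 2 borrows the size-penalty argument of Błasiok et al. (2024).

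## 3 Problem Setup

**Notation.** Let $P$ be the source distribution on $\mathcal X\times\{1,\dots,k\}$. A model $f$ maps inputs to positive probability vectors. It has prediction $\hat y(x)=\arg\max_j f_j(x)$, confidence $p(x)=\max_j f_j(x)$, and cross-entropy $\mathcal L(f)=-\mathbb E\log f_Y(X)$. Put $C=\mathbb 1[\hat y(X)=Y]$ and $\mathrm{Acc}(Q)=\mathbb E_QC$. An unmarked $\mathbb E$ refers to $P$, and $\mathbf E$ refers to an algorithm's samples and coins. All maps are measurable.

**Estimators.** An estimator $A$ is any randomized map from $n$ labeled source examples and $m$ unlabeled target examples to $[0,1]$. It may depend on $f$. Its risk on a family $\mathcal Q$ of targets is
$$\mathrm{Risk}(A)=\sup_{Q\in\mathcal Q}\mathbf E\,|A-\mathrm{Acc}(Q)|.$$
For $h:\mathcal X\to\mathbb R$, the rule $\mathrm{Avg}(h)$ reports $\mathbb E_Qh$. Its risk is $\sup_Q|\mathbb E_Q(C-h)|$.

A *score* $s$ is a real function of $x$, possibly randomized. $\mathrm{ATC}(s)$ accepts points whose score exceeds a threshold $t$. The threshold is chosen, splitting ties at random, so that the source acceptance rate equals $\mathrm{Acc}(P)$. If $h_s(x)$ is the probability of accepting $x$, then $\mathrm{ATC}(s)=\mathrm{Avg}(h_s)$. False rejections and false acceptances have the same source mass,
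$$\mu(s):=\mathbb E\,C(1-h_s)=\mathbb E\,(1-C)h_s=\tfrac12\,\mathbb E|C-h_s|\le\tfrac12 .$$

**Shifts.** We mainly consider targets $Q=wP$ with importance weight $w(x,y)$, and we restrict only the size of the shift. A *budget* is a nonempty set of laws of nonnegative, mean-one random variables with two properties.

- It is closed downward in convex order. In particular, conditional expectations of allowed weights are allowed.
- Convex combinations of jointly distributed allowed weights are allowed.

The corresponding family contains every $wP$ for which the law of $w$ under $P$ is in the budget. Examples are
$$\mathrm{Osc}_\delta=\{\operatorname{ess\,sup}w-\operatorname{ess\,inf}w\le\delta\},\qquad \mathrm{Box}_{l,u}=\{l\le w\le u\},$$
where $\delta>0$ and $0\le l<1<u<\infty$, as well as all $f$-divergence balls and intersections of budgets. The budget $\mathrm{Osc}_1$ already allows an accuracy of $75\%$ to fall to about $56\%$.

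Let $w^*$ be the quantile function of $w$. For $e\in[0,\frac12]$, define
$$\Phi_w(e)=\int_0^e\big(w^*(1-v)-w^*(v)\big)\,dv,\qquad \Phi(e)=\sup_{w\text{ allowed}}\Phi_w(e).$$
Each $\Phi_w$ is concave and nondecreasing, and vanishes at zero. Both $C(1-h_s)$ and $(1-C)h_s$ take values in $[0,1]$ and have mean $\mu=\mu(s)$. Their $w$-weighted means therefore lie between $\int_0^\mu w^*$ and $\int_{1-\mu}^1w^*$, so
$$\mathrm{Risk}(\mathrm{ATC}(s))\le\Phi(\mu(s)),\qquad\text{and}\qquad \Phi(e)\le\delta e\ \text{ on }\mathrm{Osc}_\delta. \tag{1}$$

Following Garg et al., we define ATC at the population level. If $w\le u$, using $n$ source and $m$ target examples adds $O(un^{-1/2}+m^{-1/2})$ to its risk. This follows from the DKW inequality because the acceptance functions for different thresholds are nested.

### 3.1 Accuracy Estimation: Reduction to Pointwise Averages

We first ask whether an estimator gains anything by examining the target points jointly. A *probe* of $A$ is a function
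$$\varphi(x)=m\cdot A(S;\,x_1,\dots,x_{j-1},x,x_{j+1},\dots,x_m),$$
where the source sample $S$, the position $j$, the other target points and the coins are fixed. Evaluating a probe takes one call to $A$. Proofs for this section are in Appendix A.

**Theorem 1.** *Let $\mathcal Q$ be a convex family of targets. Suppose some probability measure $\nu$ satisfies $\mathbb E_\nu(dQ/d\nu)^2\le V$ for all $Q\in\mathcal Q$. For every estimator $A$ and integer $K\ge1$, there are probes $\varphi_1,\dots,\varphi_K$ and a constant $b$ such that $h=b+\frac1K\sum_i\varphi_i$ satisfies*
$$\mathrm{Risk}(\mathrm{Avg}(h))\le\mathrm{Risk}(A)+m\sqrt{V/K}.$$

Here $\mathcal Q$ need not come from a budget, and its members need not share support with the source. The number of probes does not depend on the input dimension, the number of classes, or the complexity of the labels.

## 4 Optimality of Thresholded Scores

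Next, we determine which function should be averaged. Proofs for this section are in Appendix B.

Call a deterministic score $q$ *calibrated* if $\mathbb E[C\mid q]=q$. Call two allowed weights $w_\pm(q,C)$ *confusable* if $\mathbb E[w_+-w_-\mid q]=0$, and put
$$G(q)=\sup_{w_\pm\text{ confusable}}\tfrac12\,\mathbb E[(w_+-w_-)C].$$
If a statistic $T(X)$ satisfies $\mathbb E[C\mid T]=q$, then confusable weights also satisfy $\mathbb E[w_+-w_-\mid T]=0$. They give $T$ the same target law. Hence
$$\text{every rule that sees the target only through }T\text{ has risk at least }G(q). \tag{2}$$

**Proposition 1.** *Let $q$ be calibrated, with ATC threshold $t\in[0,1]$ and $\mu=\mu(q)$.*

*(a) On $\mathrm{Osc}_\delta$ with $\delta\le\delta^*(q):=\max\{1,\,1/(|2t-1|+2\mu)\}$,*
$$\mathrm{Risk}(\mathrm{ATC}(q))=G(q)=\delta\mu .$$
*If $\delta\le1$, $0<t<1$ and $P(q=t)=0$, then $\mathbb 1[q>t]$ is the only function of $q$, up to null sets, whose average attains this risk.*

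*(b) On every $\mathrm{Box}_{l,u}$, the risk $G(q)$ is attained either by $\mathrm{Avg}(b+\mathbb 1[q>\frac12])$ for some constant $b$, or by a constant prediction.*

*(c) On every budget, $\mathrm{Risk}(\mathrm{ATC}(q))\le\Phi(\mu)\le2G(q)$.*

Part (a) derives ATC, including its threshold equation, as the solution of a minimax problem. For comparison, when $\delta\le1$, the risk of AC, namely $\mathrm{Avg}(q)$, is $\delta\,\mathbb E(C-q)_+=\delta\,\mathbb E\,q(1-q)$. This lies between $\delta\mu$ and $2\delta\mu$. If $q$ is uniform on $\{\epsilon,1-\epsilon\}$ with $\epsilon<\frac12$, the ratio to ATC is $2(1-\epsilon)$. Thresholding thus helps even under perfect source calibration.

We now remove the restriction on what the competitor sees.

**Theorem 2.** *Fix any source $P$, model $f$, estimator $A$ and $\gamma\in(0,1)$.*

*(a) Consider $\mathrm{Osc}_\delta$ with $\delta\le1$, and let $K=\lceil4(m+1)^2/\gamma^2\rceil$. An algorithm using $K(n+2m+1)$ labeled source examples and $O(mK^2)$ black-box calls to $A$ outputs a score $s$ with*
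$$\mathbf E\,\mathrm{Risk}(\mathrm{ATC}(s))\le\delta\,\mathbf E\,\mu(s)\le\mathrm{Risk}(A)+\gamma .$$
*Evaluating $s$ takes $K$ calls to $A$.*

*(b) Consider any budget with $\mathbb Ew^2\le V$. There is a calibrated score $s$, computed by $\lceil4m^2V/\gamma^2\rceil$ probes and a table with $O(m/\gamma)$ entries, such that*
$$G(s)\le\mathrm{Risk}(A)+\gamma .$$
*In particular, $\mathrm{Risk}(\mathrm{ATC}(s))\le2(\mathrm{Risk}(A)+\gamma)$. On $\mathrm{Box}_{l,u}$, the rule of Proposition 1(b) has risk at most $\mathrm{Risk}(A)+\gamma$.*

The algorithm in (a) uses no target data. It simulates shifts that are difficult for its current score and records how $A$ responds to a single point under those shifts.

Garg et al. distinguish methods that predict the correctness of individual examples from methods that estimate accuracy directly. Theorem 2(a) and (1) show that the two are equivalent on $\mathrm{Osc}_\delta$. Up to polynomial overhead, the best achievable risk is $\delta$ times the smallest achievable $\mu(s)$. We also obtain an algorithmic form of their statement that identifying accuracy is as hard as identifying the predictor.

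**Corollary 1.** *In binary classification, an estimator with risk $\varepsilon$ on $\mathrm{Osc}_\delta$, $\delta\le1$, yields with polynomial overhead a randomized classifier whose expected source error is at most $2(\varepsilon+\gamma)/\delta$.*

To see this, flip the predictions that $\mathrm{ATC}(s)$ rejects. The resulting error is $2\mu(s)$.

## 5 Optimality of the Model's Own Confidence

In practice, ATC uses a score that the model already provides. Our next result shows that maximum confidence is the right score unless the model itself can be improved. It does not assume calibration. Proofs for this section are in Appendix C.

**Theorem 3.** *Fix any source, model and budget, and let $\mu=\mu(p)$. Set $\varrho=1$ for $\mathrm{Osc}_\delta$ with $\delta\le1$, and $\varrho=2$ otherwise. Suppose that, for some $\theta,\gamma\in(0,1)$, an estimator $A$ satisfies*
$$\varrho\,(\mathrm{Risk}(A)+\gamma)\le(1-\theta)\,\mathrm{Risk}(\mathrm{ATC}(p)).$$
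*Then adding a correction to the top logit of $f$ gives a model $f'$ with*
$$\mathcal L(f')\le\mathcal L(f)-\theta^2\mu/2 .$$
*The correction is computed from $p$, $O(m^2/(\mu\gamma^2))$ probes of $A$, and a table with $O(m/\gamma)$ entries. When $\varrho=1$, $O(m^2/\gamma^2)$ probes suffice. In that case one may instead use the score learned in Theorem 2(a), and the decrease holds in expectation.*

The decrease in loss does not deteriorate with $m$, although one target point may have only a $1/m$ effect on $A$.

**The factor two is necessary.** Let $f$ be the true conditional distribution, so that $\mathcal L(f)$ cannot decrease. Suppose $h_p\in\{0,1\}$, and take the total variation ball of radius $r\in(0,\mu]$. Moving mass $r$ from false rejections to false acceptances gives ATC an error of $2r$. Predicting the source accuracy has risk at most $r$.

**Shifts outside the source support.** The bound (1) depends only on the target law of $(p,C)$. Theorem 3 therefore also holds for the larger family in which only this two-dimensional law must satisfy the budget. The inputs themselves may then have a new support.

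**Well-trained models.** Represent models as circuits over a fixed gate set that includes real constants, arithmetic, comparison and exponentiation. Say that $A$ has *size $r$* if it uses $r$ such gates, given the samples, its coins, and the internal values of $f$ on those samples.

**Corollary 2.** *There is a constant $c>0$ with the following property. Let $P$ be any source distribution, let $\gamma\in(0,1)$, and let $0<\beta\le c\gamma^4/(m^2r+k)$. Suppose $f$ is within $\beta$ of minimizing $\mathcal L(f)+\beta\cdot\mathrm{size}(f)$. Then on every $\mathrm{Osc}_\delta$ with $\delta\le1$,*
$$\mathrm{Risk}(\mathrm{ATC}(p))\le\mathrm{Risk}(A)+2\gamma$$
*for all estimators $A$ of size $r$ that use $m$ target points.*

Comparison with the uniform predictor shows that such a model has size $O(k+\beta^{-1}\log k)$.

**The role of calibration.** Garg et al. observe that temperature scaling helps ATC in multi-class problems, and they ask for a theoretical account. Let $\Delta_{\rm cal}=\mathcal L(f)-H(Y\mid f(X))$ be the cross-entropy that recalibration can remove.

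**Corollary 3.** *On $\mathrm{Osc}_\delta$ with $\delta\le1$, every estimator that sees target points only through $f(x)$ satisfies*
$$\mathrm{Risk}(\mathrm{ATC}(p))\le\mathrm{Risk}(A)+\delta\sqrt{\Delta_{\rm cal}},$$
*whatever its sample size and running time.*

Temperature scaling is invertible and preserves $\hat y$. It changes neither this class of competitors nor $H(Y\mid f(X))$. The likelihood-maximizing temperature is therefore the one that minimizes this bound.

For calibrated models, confidence is sufficient on every bounded budget, with no factor of two.

**Theorem 4.** *Let $p$ be calibrated, and let the budget be contained in $\mathrm{Osc}_\delta$ for some $\delta<\infty$. For every $A$ and $\gamma>0$, there are a function $\psi$ and a model $f'$ such that*
$$\mathrm{Risk}(\mathrm{Avg}(\psi(p)))\le\mathrm{Risk}(A)+\gamma+\delta\sqrt{\big(\mathcal L(f)-\mathcal L(f')\big)/8}.$$
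*The model $f'$ recalibrates the top probability of $f$ using two numbers: $p(x)$ and an average of $\lceil m^2(1+\delta)/\gamma^2\rceil$ probes of $A$.*

By (2), the left side is at least $G(p)$. The same bound therefore holds for ATC on $\mathrm{Osc}_\delta$ whenever $\delta\le\delta^*(p)$, and for the rule of Proposition 1(b) on every box.

## 6 Comparing ATC and AC on a Toy Model

So far we have compared worst cases. We now compare ATC and AC on individual shifts, in a model where the score is a noisy measurement of how easy an example is.

Each example has a latent margin $U$, and $C=\mathbb 1[U>0]$. The score is an unknown, strictly increasing function of $Z=U+\sigma N$. The noise $N$ is independent of $U$, with $\mathbb EN=0$, $\mathbb EN^2=1$ and $\mathbb E|N|^3\le M$. Its law is otherwise unknown. Only the density of $U$ shifts, from $\rho$ to $w\rho$. We assume that:

- both densities are $C^2$, and they and their first two derivatives are bounded by $M$;
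- $\rho(0)\ge1/M$ and $w\le M$.

We give AC the benefit of exact source calibration, so that $\mathrm{AC}=\mathbb E_Q\,q(Z)$ with $q(Z)=P(C=1\mid Z)$. It then coincides with DOC and with importance weighting on the score.

**Theorem 5.** *Let $\kappa=-\rho(0)w'(0)$. As $\sigma\to0$, with constants depending only on $M$,*
$$\mathrm{ATC}-\mathrm{Acc}(Q)=\tfrac12\kappa\sigma^2+O(\sigma^3),\qquad \mathrm{AC}-\mathrm{Acc}(Q)=\kappa\sigma^2+O(\sigma^3).$$
*Hence $2\,\mathrm{ATC}-\mathrm{AC}$ has error $O(\sigma^3)$. For all sufficiently large $M$, every estimator that sees the target only through its scores has worst-case error $\Omega(\sigma^3)$, even with unlimited data.*

Intuitively, ATC passes through the noise once, from margin to score. AC passes through it twice, because calibration maps the score back to a distribution over margins. The proof, in Appendix D, uses a small-variance expansion of the kind studied by Chesher (1991). The correction is a form of twicing (Tukey, 1977), and it needs no knowledge of the margin, the link, or the noise.

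**Comparison with published results.** Table 1 of Garg et al. has twenty rows. After temperature scaling, the ratio of the error of DOC to that of ATC-MC ranges from $1.3$ to $6.1$, with median $2.04$. This is consistent with Theorem 5, but it does not validate the model. We have not tested the corrected estimator experimentally.

## 7 Conclusion and Future Work

When only the size of a shift is known, a thresholded score is optimal or within a factor of two of optimal. The model's own confidence is the right score unless the model can be improved.

These results have limits. The polynomial overheads are large, and Theorems 1, 2(b) and 4 assert existence without giving an efficient search. When labels are noisy, our budgets include reweightings that depend on the label, and the optimality statements use this freedom. Finally, minimax optimality leaves room for better estimates on structured shifts, as Theorem 5 illustrates. Identifying such structure in real shifts is a natural next step.

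# Appendix

Throughout, $\varepsilon=\mathrm{Risk}(A)$, and $\mathrm{clip}$ denotes projection onto $[0,1]$.

## A Proofs from Section 3

Given $Q^+,Q^-\in\mathcal Q$, draw a *random probe* as follows. Choose $j$ uniformly from $\{1,\dots,m\}$. Draw $S\sim P^n$ and fresh coins. Draw the points before position $j$ from $Q^+$ and those after it from $Q^-$.

**Lemma 1.** *The random probe satisfies*
$$\mathbf E\big[\mathbb E_{Q^+}(C-\varphi)-\mathbb E_{Q^-}(C-\varphi)\big]\le2\varepsilon .$$

*Proof.* Let $H_j$ be the expected output of $A$ when its first $j$ target points come from $Q^+$ and the rest from $Q^-$. Then
$$\mathbf E\big[\mathbb E_{Q^+}\varphi-\mathbb E_{Q^-}\varphi\big]=\sum_{j=1}^m(H_j-H_{j-1})=H_m-H_0.$$
The claim follows from $|H_m-\mathrm{Acc}(Q^+)|\le\varepsilon$ and $|H_0-\mathrm{Acc}(Q^-)|\le\varepsilon$. ∎

**Proof of Theorem 1.** Let $\mathcal H$ be the closed convex hull of the probes in $L^2(\nu)$. Probes take values in $[0,m]$, so $\mathcal H$ is weakly compact. Let $\mathcal D$ be the set of differences of densities of members of $\mathcal Q$. It is convex, and its elements have norm at most $2\sqrt V$.

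Sion's minimax theorem allows minimum and supremum to be exchanged for a function that is affine and continuous in each argument on two convex sets, when the minimizing set is compact. Together with Lemma 1, it gives
$$\min_{h\in\mathcal H}\,\sup_{v\in\mathcal D}\langle v,C-h\rangle=\sup_{v\in\mathcal D}\,\min_{h\in\mathcal H}\langle v,C-h\rangle\le2\varepsilon .$$

Let $h^*$ be a minimizer. Choose a finite convex combination of probes within distance $m/(2\sqrt K)$ of $h^*$, and sample $K$ probes independently from that combination. Their average has variance at most $m^2/(4K)$ at each point. Some realization $\bar\varphi$ therefore satisfies $\|\bar\varphi-h^*\|\le m/\sqrt K$.

By Cauchy–Schwarz, the numbers $\mathbb E_Q(C-\bar\varphi)$, for $Q\in\mathcal Q$, lie in an interval of length at most $2\varepsilon+2m\sqrt{V/K}$. Take $b$ to be its midpoint. ∎

## B Proofs from Section 4

**Proof of Proposition 1(a).** Let $\lambda(q)=\min\{(1-t)q,\ t(1-q)\}$. Calibration and the two expressions for $\mu$ give
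$$\mu=\mathbb E\big[(1-t)q(1-h_q)+t(1-q)h_q\big]=\mathbb E\,\lambda(q). \tag{3}$$
Define
$$g=\begin{cases}t+\lambda(q)/q,&C=1,\\ t-\lambda(q)/(1-q),&C=0.\end{cases}$$
The denominators are almost surely nonzero. We have $g\in[0,1]$, $\mathbb E[g\mid q]=t$, and
$$\mathbb E(g-t)C=\mathbb E(g-t)_+=\mathbb E(t-g)_+=\mu .$$

Put $g_+=(2g-1)_+$, $g_-=(1-2g)_+$ and $w_\pm=1+\delta(g_\pm-\mathbb Eg_\pm)$. These weights have mean one and oscillation at most $\delta$. They are nonnegative for $\delta\le\delta^*(q)$, because $\mathbb Eg_\pm\le\min\{1,|2t-1|+2\mu\}$.

Since $w_+-w_-=2\delta(g-t)$, the weights are confusable and $G(q)\ge\delta\mu$. By (1) and (2), $G(q)\le\mathrm{Risk}(\mathrm{ATC}(q))\le\delta\mu$. This proves the equality.

For uniqueness, let $R=C-h(q)$. When $\delta\le1$, both weights $1\pm\delta(g'-\mathbb Eg')$ are allowed for any $g'\in[0,1]$. Taking $g'=\mathbb 1[R>\mathbb ER]$ gives
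$$\mathrm{Risk}(\mathrm{Avg}(h))\ge|\mathbb ER|+\delta\,\mathbb E(R-\mathbb ER)_+ .$$
Also,
$$\mathbb E(R-\mathbb ER)_+\ge\mathbb E\,g(R-\mathbb ER)=\mathbb E(g-t)R=\mu .$$
Risk $\delta\mu$ thus forces $\mathbb ER=0$, and $R=0$ almost surely on $\{0<g<1\}$. On $\{q>t,C=1\}$ we have $g=t/q\in(0,1)$. On $\{q<t,C=0\}$ we have $g=(t-q)/(1-q)\in(0,1)$. Hence $h(q)=\mathbb 1[q>t]$ almost surely. ∎

**Proof of Proposition 1(c).** Let $\pi(q)=\min\{q,1-q\}$ and $e=\mathbb E\pi(q)\le\frac12$. By (3), $\mu\le e$. It suffices to prove
$$G(q)\ge\Phi(e)/2. \tag{4}$$
This is trivial if $e=0$. Otherwise fix an allowed $w$. Let $w_{\rm hi}$, $w_{\rm lo}$ and $w_{\rm mid}$ be the averages of $w^*$ on $[1-e,1]$, on $[0,e]$ and on the remainder. The last is not needed if $e=\frac12$.

Using independent randomness, mark an example with probability $\pi(q)/q$ if $C=1$, and with probability $\pi(q)/(1-q)$ if $C=0$. Given $q$, marked correct and marked incorrect examples each have probability $\pi(q)$.

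Let $W_+$ equal $w_{\rm hi}$ on marked correct examples, $w_{\rm lo}$ on marked incorrect examples, and $w_{\rm mid}$ elsewhere. Define $W_-$ by exchanging $w_{\rm hi}$ and $w_{\rm lo}$. Each has the law of a conditional expectation of $w^*$, so the weights $w_\pm=\mathbb E[W_\pm\mid q,C]$ are allowed. They are confusable, and their accuracy gap is $e(w_{\rm hi}-w_{\rm lo})=\Phi_w(e)$. Taking the supremum over $w$ proves (4). ∎

**Proof of Proposition 1(b).** Apply (4) with the mean-one weight supported on $\{l,u\}$. This gives
$$2G(q)\ge\min\{(u-l)e,\ 1-l,\ u-1\}.$$
Conversely, let $h=\mathbb 1[q>\frac12]$, so that $\mathbb E|C-h|=e$. Any two allowed weights satisfy
$$\mathbb E(w-w')(C-h)\le(u-l)e,\qquad \mathbb E(w-w')C\le\mathbb E(w-w')_+\le\min\{1-l,\,u-1\}.$$
The better of $h$ and the zero function therefore has biases lying in an interval of length at most $2G(q)$. Adding the midpoint gives risk at most $G(q)$, and (2) gives equality. ∎

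**Proof of Theorem 2(a).** Write $z=(x,c)$ for an input and its correctness bit. For any $g(z)\in[0,1]$, the targets
$$Q_g^\pm=\big(1\pm\delta(g-\mathbb Eg)\big)P$$
belong to $\mathrm{Osc}_\delta$. They can be sampled exactly without knowing $\mathbb Eg$. Draw $z,z'$ from the source, return $z$ with probability $\frac12\big(1\pm\delta(g(z)-g(z'))\big)$, and otherwise return $z'$.

*The algorithm.* Let $D=m+1$, $\eta=1/(D\sqrt K)$ and $g_1\equiv0$. For $i=1,\dots,K$:

1. Draw a random probe $\varphi_i$ for the pair $Q_{g_i}^\pm$, and an independent source example $(x_i',c_i')$.
2. Set $\psi_i(x)=\varphi_i(x)-\varphi_i(x_i')+c_i'$ and $R_i(x,c)=c-\psi_i(x)$.
3. Set $g_{i+1}=\mathrm{clip}(g_i+\eta R_i)$.

Let $h=\frac1K\sum_i\psi_i$. Output the score $s(x)=h(x)-\xi$, where $\xi$ is uniform on $[0,1]$ and drawn afresh for each example.

Each round uses at most $n+2m+1$ labeled examples and evaluates $g_i$ at $O(m)$ points. Each evaluation takes at most $K$ calls to $A$. This gives the stated costs.

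*Step 1: each round has small payoff.* Condition on the previous rounds. Averaging over $(x_i',c_i')$ and then applying Lemma 1 gives
$$\mathbf E\,\mathbb E[g_iR_i]=\mathbf E\,\mathbb E[(g_i-\mathbb Eg_i)(C-\varphi_i)]\le\varepsilon/\delta .$$
The numbers $\mathbb ER_i$ have conditional mean zero, and $|R_i|\le D$. By orthogonality of martingale differences,
$$\mathbf E\,|\mathbb E(C-h)|\le D/\sqrt K. \tag{5}$$

*Step 2: the regret is small at every point.* Fix $z$ and $v\in[0,1]$. Projection is nonexpansive, so
$$(g_{i+1}-v)^2\le(g_i-v)^2+2\eta R_i(g_i-v)+\eta^2D^2 .$$
Summing yields $\sum_iR_i(v-g_i)\le D\sqrt K$. Maximizing over $v$ gives
$$(c-h(x))_+\le\frac1K\sum_ig_i(z)R_i(z)+\frac D{\sqrt K}.$$
By Step 1,
$$\mathbf E\,\mathbb E(C-h)_+\le\varepsilon/\delta+D/\sqrt K. \tag{6}$$

*Step 3: thresholding loses nothing.* ATC accepts $x$ with probability $h_s(x)=\mathrm{clip}(h(x)-t)$. If $t\le0$, then $C(1-h_s)\le(C-h)_+$. If $t>0$, then $(1-C)h_s\le(h-C)_+$. ATC's choice of threshold makes both left sides have mean $\mu(s)$. In either case,
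$$\mu(s)\le\mathbb E(C-h)_++|\mathbb E(C-h)| .$$
Now (5) and (6) give $\delta\,\mathbf E\mu(s)\le\varepsilon+2D/\sqrt K\le\varepsilon+\gamma$, and (1) completes the proof. ∎

**Proof of Theorem 2(b).** Apply Theorem 1 with $\nu=P$ and $K=\lceil4m^2V/\gamma^2\rceil$. Round the resulting function to the nearest multiple of $\gamma$. We obtain a function $h$ with $O(m/\gamma)$ values and $\mathrm{Risk}(\mathrm{Avg}(h))\le\varepsilon+\gamma$.

The score $s=\mathbb E[C\mid h]$ is calibrated and is a table lookup on $h$. By (2) with $T=h$, we have $G(s)\le\varepsilon+\gamma$. The remaining claims follow from Proposition 1. ∎

## C Proofs from Section 5

**Proof of Theorem 3.** The hypothesis and (1) imply $\mu>0$ and $\Phi(\mu)>0$. We first find a score $s$ with
$$\mu(s)\le(1-\theta)\mu. \tag{7}$$

If $\varrho=1$, apply Theorem 2(b) with $V=2$. Proposition 1(a) and (1) give $\delta\mu(s)\le\varepsilon+\gamma\le(1-\theta)\delta\mu$. Theorem 2(a) gives the same conclusion in expectation.

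If $\varrho=2$, intersect the budget with $\{w\le1/\mu\}$. This does not increase $\mathrm{Risk}(A)$. It also preserves $\Phi(\mu)$: averaging $w^*$ on $[0,\mu]$, $[\mu,1-\mu]$ and $[1-\mu,1]$ preserves $\Phi_w(\mu)$ and gives a weight bounded by $1/\mu$.

Work in this smaller budget, where $V=1/\mu$. Theorem 2(b) and Proposition 1(c) give
$$\Phi(\mu(s))\le2(\varepsilon+\gamma)\le(1-\theta)\Phi(\mu).$$
Monotonicity gives $\mu(s)<\mu$. Concavity of each $\Phi_w$ gives $\Phi(\mu(s))\ge\Phi(\mu)\,\mu(s)/\mu$. This proves (7).

Now put $d=h_s-h_p\in[-1,1]$, and let $t$ be the threshold for $p$. We have $\mathbb Ed=0$ and $d\,(p-t)\le0$ pointwise, so $\mathbb E\,dp\le0$. Also $\mathbb E\,dC=\mu-\mu(s)$. Hence
$$\mathbb E\,d(C-p)\ge\mu-\mu(s),\qquad \mathbb Ed^2\le\mathbb E|C-h_s|+\mathbb E|C-h_p|=2(\mu+\mu(s)).$$

Define $f'$ by adding $\theta d(x)$ to the logit of $\hat y(x)$. By Hoeffding's lemma, the loss on an example changes by
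$$-\theta dC+\log(1-p+pe^{\theta d})\le-\theta d(C-p)+\theta^2d^2/8 .$$
Therefore
$$\mathcal L(f)-\mathcal L(f')\ge\theta(\mu-\mu(s))-\tfrac14\theta^2(\mu+\mu(s))\ge\theta^2\mu/2 .$$
The middle expression is affine and decreasing in $\mu(s)$, which also proves the claim in expectation. ∎

**Proof of Corollaries 2 and 3.** There is nothing to prove for a given $\gamma$ unless $\mathrm{Risk}(\mathrm{ATC}(p))>\varepsilon+\gamma$. In that case choose $\theta$ so that the hypothesis of Theorem 3 holds with equality. Using (1) and $\mu\le\frac12$,
$$\mathrm{Risk}(\mathrm{ATC}(p))-\varepsilon-\gamma\le\theta\delta\mu\le\delta\sqrt{\theta^2\mu/2}\le\delta\sqrt{\mathcal L(f)-\mathcal L(f')}. \tag{8}$$

For Corollary 2, the values of $f$ on the frozen inputs of a probe are constants. Its values at $x$ are shared by all probes. Thus $f'$ has $O(m^2r/\gamma^2+k)$ more gates than $f$. Near-optimality of $f$ gives
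$$\mathcal L(f)-\mathcal L(f')\le\beta\cdot O(m^2r/\gamma^2+k)\le\gamma^2$$
when $c$ is small enough. Now apply (8).

For Corollary 3, every probe is a function of $f(x)$, and hence so is $f'$. Therefore $\mathcal L(f')\ge H(Y\mid f(X))$. Apply (8) and let $\gamma\to0$. ∎

**Proof of Theorem 4.** Allowed weights satisfy $w\le1+\delta$, so $\mathbb Ew^2\le1+\delta$. Theorem 1 gives $h$ with $\mathrm{Risk}(\mathrm{Avg}(h))\le\varepsilon+\gamma$. Set
$$\psi(p)=\mathbb E[h\mid p],\qquad q=\mathbb E[C\mid p,h].$$
Let $f'$ assign probability $q$ to $\hat y(x)$ and rescale the other probabilities by $(1-q)/(1-p)$. We allow zero entries in $f'$. Pinsker's inequality gives
$$\mathcal L(f)-\mathcal L(f')=\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(p)\big)\ge2(\mathbb E|q-p|)^2. \tag{9}$$

Construct a bit $B$ from $C$ using independent randomness. If $q>p$, change a one to zero with probability $(q-p)/q$. If $q<p$, change a zero to one with probability $(p-q)/(1-q)$. Then
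$$\Pr(B=1\mid p,h)=p,\qquad \Pr(B\ne C)=\mathbb E|q-p|.$$
So $B$ is independent of $h$ given $p$. Since $p$ is calibrated, $(p,B)$ has the same law as $(p,C)$.

To bound the bias of $\mathrm{Avg}(\psi(p))$, we may replace any allowed weight by its conditional expectation $w(p,C)$. Then
$$\mathbb E\,w(p,C)(C-\psi(p))=\mathbb E\,w(p,B)(B-h)=\mathbb E\,w(p,B)(C-h)+\mathbb E\,w(p,B)(B-C).$$
The first term on the right is the bias of $\mathrm{Avg}(h)$ under the allowed weight $\mathbb E[w(p,B)\mid X,Y]$. Its absolute value is at most $\varepsilon+\gamma$.

In the second term we may subtract the midpoint of the range of $w$, because $\mathbb E(B-C)=0$. Its absolute value is therefore at most $\frac\delta2\mathbb E|q-p|$. Now apply (9). ∎

## D Details on the Toy Model

**Proof of Theorem 5.**

*Bias of ATC.* Let $\bar F$ be the source survival function of $U$. Taylor's theorem gives, uniformly in $\tau$,
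$$P(Z>\tau)=\mathbb E\bar F(\tau-\sigma N)=\mathrm{Acc}(P)-\rho(0)\tau-\tfrac12\rho'(0)(\tau^2+\sigma^2)+O(|\tau|^3+\sigma^3). \tag{10}$$
On the scale of $Z$, the ATC threshold solves $P(Z>\tau)=\mathrm{Acc}(P)$. Evaluate (10) at $\pm c_M\sigma^2$ for a large constant $c_M$. Monotonicity then shows that every solution is $O(\sigma^2)$. Hence
$$\tau=-\frac{\rho'(0)}{2\rho(0)}\,\sigma^2+O(\sigma^3).$$
Applying the same expansion to the target density $w\rho$ gives
$$\mathrm{ATC}-\mathrm{Acc}(Q)=\tfrac{\sigma^2}2\big(w(0)\rho'(0)-(w\rho)'(0)\big)+O(\sigma^3)=\tfrac12\kappa\sigma^2+O(\sigma^3).$$

*Bias of AC.* Under the source, let $U'$ be a conditionally independent copy of $U$ given $Z$. Put $N'=(Z-U')/\sigma$, which has the same law as $N$. Since $(U,U')$ is exchangeable,
$$\mathrm{AC}-\mathrm{Acc}(Q)=\mathbb E\,w(U)\big(\mathbb 1[U'>0]-\mathbb 1[U>0]\big)=\mathbb E\big(w(U)-w(U')\big)\mathbb 1[U\le0<U']. \tag{11}$$

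Let $r=1/(4M^2)$ and assume $\sigma\le r$. The event $\max\{|N|,|N'|\}>r/\sigma$ has probability $O(\sigma^3)$. Since $w$ is bounded, we may discard it.

Let $\Lambda$ be the law of $N$, and let $\rho_Z(z)=\mathbb E\rho(z-\sigma N)$. With respect to $dz\otimes\Lambda\otimes\Lambda$, the density of $(Z,N,N')$ at $(z,v,v')$ is
$$\rho(z-\sigma v)\,\rho(z-\sigma v')/\rho_Z(z). \tag{12}$$
The event in (11) is $\sigma v'<z\le\sigma v$, an interval of length $\sigma(v-v')_+$.

On the retained part of this event, $|z|\le r$ and both margins have absolute value at most $\sigma(v-v')\le2r$. We have $|\rho_Z(z)-\rho(0)|\le M(|z|+\sigma)\le1/(2M)$, so (12) equals
$$\rho(0)+O\big(\sigma(1+|v|+|v'|)\big).$$
On $[-2r,2r]$ we have $\rho\ge1/(2M)$, so $w$ has two bounded derivatives there. Hence
$$w(U)-w(U')=-w'(0)\,\sigma(v-v')+O\big(\sigma^2(v-v')^2\big).$$

Integrating over $z$ gives $\kappa\sigma^2(v-v')_+^2+O\big(\sigma^3(1+|v|+|v'|)^3\big)$. Under $\Lambda\otimes\Lambda$, the function $(v-v')_+^2$ has mean one. By the third-moment bound, the truncation changes this mean by $O(\sigma)$, and the remainder integrates to $O(\sigma^3)$. Thus (11) equals $\kappa\sigma^2+O(\sigma^3)$.

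*Lower bound.* Let $\rho$ be the standard Cauchy density. Let $N$ have density proportional to $(\sin x/x)^6$, rescaled to variance one. It is symmetric and has a finite third absolute moment. Its characteristic function vanishes outside some interval $[-\Omega,\Omega]$.

Take a smooth, nonnegative, nonzero function $\zeta$ with compact support in $(\Omega,\Omega+1)$, and define
$$\chi(u)=\int\zeta(\omega)\sin(\omega u)\,d\omega .$$
This is an odd Schwartz function, and $\mathbb E\chi(u-N)=0$ for every $u$. By the Riemann–Lebesgue lemma,
$$c_0:=\int_0^\infty\chi(u)\,du=\int\frac{\zeta(\omega)}{\omega}\,d\omega>0 .$$

Consider $\rho_\pm(u)=\rho(u)\pm\sigma^2\chi(u/\sigma)$. For $\sigma\le1$ we have $|\chi(u/\sigma)|=O(1/(1+u^2))$, uniformly in $\sigma$. For small $\sigma$, both functions are therefore probability densities with $\rho_\pm\le2\rho$. Their first two derivatives are bounded uniformly in $\sigma$, so both targets belong to the model when $M$ is large enough.

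The two targets induce the same law of $Z$, while their accuracies differ by $2c_0\sigma^3$. Every estimator based on target scores has expected error at least $c_0\sigma^3$ on one of them. ∎
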